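# Detection of Sparse Mixtures on a Finite Alphabet: A Short Proof of the Oracle Rates

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ligo, Moustakides and Veeravalli determined how fast the error probabilities of the likelihood ratio test vanish when a sparse mixture on a finite alphabet is tested against pure noise. We derive their main theorem, the exact exponent 1/8 for weak signals, from one Taylor expansion and one application of Hölder's inequality. The proof needs no tilted distribution, variance estimate or central limit theorem, and it removes two of their hypotheses. We also give short proofs of their results on strong signals, detectability and adaptive testing.**

***Index Terms*—Sparse detection, error exponents, likelihood ratio test, Hölder's inequality**

## I. Introduction

We consider testing pure noise against a mixture in which a vanishing fraction of the observations carries a signal. Much of the literature asks when consistent detection is possible [3], [4]. Ligo, Moustakides and Veeravalli studied the rates at which the two error probabilities decay, for real-valued data in [2] and for finite alphabets in [1]. The main theorem of [1], Theorem 3.1, says that for weak signals both error probabilities of the oracle test are $\exp\{-(1/8+o(1))n\epsilon_n^2D_n^2\}$. Here $\epsilon_n$ is the mixture proportion and $D_n^2$ is a truncated $\chi^2$-divergence.

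The difficulty is to bound each error probability from below. The proofs known to us, in [1] and [2], follow Cramér's method. They tilt the null distribution at an $n$-dependent optimal parameter, bound the tilted variance from both sides, verify the conditions of the Lindeberg–Feller theorem, and undo the tilt. In [1], this requires growth restrictions on the largest likelihood ratios. An appeal to a Gärtner–Ellis theorem [5] or to the reverse Chernoff bound of [6] would move the tilting into the cited result.

In this paper, we replace all of those steps by the one-line inequality (7). It uses only the moment estimate that already gives the upper bound. The device is an inequality of Paley–Zygmund type and is not new. The closest use we know is by Janson and Warnke [7, Sec. 2], who apply Hölder's inequality with exponent near one to obtain sharp lower tails for sums of dependent indicators. Related bounds appear in [8].

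Our contribution is the resulting proof of the main theorem, without the growth restrictions, in Sec. III. That section also treats strong signals and the detection limit, and Sec. IV treats the adaptive test. The proof of the main theorem does not depend on these further results. Theorems are numbered as in [1], and no result of [1] or [2] is used.

## II. Problem Setup

Let $f_{0,n}$ and $f_{1,n}$ be probability mass functions (PMFs) on a fixed finite alphabet $\mathcal X$, with $f_{0,n}$ of full support, and let $0<\epsilon_n\to0$. The observations $X_1,\dots,X_n$ are i.i.d., and the hypotheses are

$$\mathsf H_{0,n}: X_i\sim f_{0,n},\qquad \mathsf H_{1,n}: X_i\sim(1-\epsilon_n)f_{0,n}+\epsilon_nf_{1,n}.\tag{1}$$

We write $\mathsf P_0,\mathsf P_1$ and $\mathsf E_0,\mathsf E_1$ for the corresponding probabilities and expectations, and $\mathsf E[Y;A]$ for $\mathsf E[Y\mathbb 1_A]$. A test $\delta_n$ has error probabilities $\mathsf P_{\rm FA}=\mathsf P_0(\delta_n=1)$ and $\mathsf P_{\rm MD}=\mathsf P_1(\delta_n=0)$, and is *consistent* if both tend to zero. We take $n$ large enough that $\epsilon_n\le3/4$.

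Suppressing some dependence on $n$, put $\mathsf L_n=f_{1,n}/f_{0,n}$ and

$$U=\epsilon_n(\mathsf L_n-1),\qquad Z=\prod_{i=1}^n\bigl(1+U(X_i)\bigr),\qquad M(s)=\mathsf E_0[Z^s].\tag{2}$$

Then $\mathsf E_0[U]=0$ and $Z=d\mathsf P_1/d\mathsf P_0>0$. The oracle likelihood ratio test (LRT) is $\delta_n=\mathbb 1_{\{Z\ge1\}}$.

As in [1], the alphabet is assumed to split into sets $\mathcal X_0,\mathcal X_1,\mathcal X_\infty$ on which $\epsilon_n\mathsf L_n$ is $o(1)$, $\Theta(1)$ and $\omega(1)$, respectively. Let $B=\mathcal X_1\cup\mathcal X_\infty$. Since $\mathcal X$ is finite, there is $\kappa>0$ such that

$$\max_{\mathcal X_0}|U|\to0,\qquad \kappa\le\tfrac12\epsilon_n\mathsf L_n\le U\le\epsilon_n\mathsf L_n\ \text{ on }B\text{ for large }n.\tag{3}$$

With $D_n^2=\mathsf E_0[(\mathsf L_n-1)^2;\mathcal X_0]$, the two scales of the problem are

$$w_n=n\epsilon_n^2D_n^2=n\mathsf E_0[U^2;\mathcal X_0],\qquad \lambda_n=n\epsilon_n\mathsf P_{f_1}[B]=n\mathsf E_0[\epsilon_n\mathsf L_n;B].\tag{4}$$

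## III. Oracle Rate Analysis

We begin with the main theorem, which concerns weak signals.

**Theorem 3.1:** If $w_n\to\infty$ and $\lambda_n=o(w_n)$, then the LRT satisfies

$$\lim_{n\to\infty}\frac{\log\mathsf P_{\rm FA}}{n\epsilon_n^2D_n^2}=\lim_{n\to\infty}\frac{\log\mathsf P_{\rm MD}}{n\epsilon_n^2D_n^2}=-\frac18.\tag{5}$$

*Proof:* Fix $s\in(0,1)$ and let $\phi(u)=1+su-(1+u)^s$. Since $\mathsf E_0[U]=0$, we have $M(s)=(1-\mathsf E_0[\phi(U)])^n$. Now $\phi(u)\sim s(1-s)u^2/2$ as $u\to0$, and $0\le\phi(u)\le u$ for $u\ge0$. Using the first fact on $\mathcal X_0$ and the second on $B$, we obtain from (3) and (4)

$$n\mathsf E_0[\phi(U)]=\tfrac12s(1-s)w_n+o(w_n)+O(\lambda_n).$$

Because $\lambda_n=o(w_n)$ and $w_n/n\le\max_{\mathcal X_0}U^2\to0$, it follows that

$$\log M(s)=-\tfrac12s(1-s)w_n+o(w_n)\qquad\text{for each }s\in(0,1).\tag{6}$$

Markov's inequality gives the upper bound $\mathsf P_{\rm FA}\le M(1/2)=e^{-w_n/8+o(w_n)}$.

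For the lower bound, fix $1/2<s<t<1$. Use $Z^s\le Z^{1/2}$ on $\{Z<1\}$ and Hölder's inequality on $\{Z\ge1\}$ to get

$$M(s)\le M(1/2)+M(t)^{s/t}\,\mathsf P_{\rm FA}^{\,1-s/t}.\tag{7}$$

By (6), $M(1/2)\le M(s)/2$ for large $n$. Hence

$$\log\mathsf P_{\rm FA}\ge\frac{t\log(M(s)/2)-s\log M(t)}{t-s}=-\frac{st}{2}\,w_n+o(w_n).\tag{8}$$

Divide by $w_n$, let $n\to\infty$, and then let $s,t\downarrow1/2$. This proves (5) for $\mathsf P_{\rm FA}$.

Finally, $\mathsf P_{\rm MD}=\mathsf P_1(1/Z>1)$, and the moments $\mathsf E_1[(1/Z)^s]=M(1-s)$ also satisfy (6). Neither bound above depends on how ties at $Z=1$ are assigned. The same argument, with $(\mathsf P_1,1/Z)$ in place of $(\mathsf P_0,Z)$, therefore proves (5) for $\mathsf P_{\rm MD}$. ∎

In [1], the limits (5) are obtained under two further assumptions: $\epsilon_n\mathsf L_n$ grows polynomially on $\mathcal X_\infty$, and $\max_{\mathcal X_\infty}\log^2(1+U)=o(w_n)$. When the second fails, only upper bounds are given there. Neither assumption is needed here, because moments of order below one limit the contribution of $B$ to $O(\lambda_n)$, however large its likelihood ratios are.

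We turn to strong signals, for which [1] determines the rate up to constants. Let $K_n=\max_{\mathcal X}\log(1+U)\ge0$.

**Theorem 3.2:** If $\lambda_n\to\infty$ and $w_n=o(\lambda_n)$, then the LRT satisfies

$$\log\mathsf P_{\rm MD}=-\Theta(\lambda_n),\qquad \limsup_{n\to\infty}\frac{\log\mathsf P_{\rm FA}}{\lambda_n}<0.$$

If also $K_n=O(\lambda_n)$, then $\log\mathsf P_{\rm FA}=-\Theta(\lambda_n)$.

*Proof:* We first establish (9)–(13), which use only the assumptions of Sec. II. By (3), $U^2/(1+U)$ is comparable to $U^2$ on $\mathcal X_0$ and to $\epsilon_n\mathsf L_n$ on $B$. Thus

$$h_n\triangleq n\mathsf E_0\!\left[\frac{U^2}{1+U}\right]=\Theta(w_n+\lambda_n).\tag{9}$$

Let $Z_k=\prod_{i\le k}(1+U(X_i))$, with $Z_0=1$. The identity $1/(1+U)=1-U+U^2/(1+U)$ gives

$$\mathsf E_0[Z_k/Z]=(1+h_n/n)^{n-k}\le e^{h_n},\qquad0\le k\le n.\tag{10}$$

Since $\sqrt{1+U}\ge1/2$, we have

$$1-\mathsf E_0\bigl[\sqrt{1+U}\bigr]=\frac12\mathsf E_0\!\left[\frac{U^2}{(1+\sqrt{1+U})^2}\right]\ge\frac{h_n}{18n}.$$

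The LRT therefore satisfies

$$\mathsf P_{\rm FA}+\mathsf P_{\rm MD}=\mathsf E_0[\min(1,Z)]\le M(1/2)\le e^{-h_n/18}.\tag{11}$$

For any test, the Cauchy–Schwarz inequality gives the standard converse (compare [9, Remark 1])

$$(1-\mathsf P_{\rm FA})^2\le\mathsf E_0[1/Z]\,\mathsf E_0[Z;\delta_n=0]\le e^{h_n}\mathsf P_{\rm MD}.\tag{12}$$

For false alarms of the LRT, we stop the likelihood ratio as in Wald's sequential analysis [10] and argue as in Ottaviani's maximal inequality. Let $\tau$ be the first $k\le n$ with $Z_k\ge2e^{h_n}$, or $n$ if there is none. The event $A=\{Z_\tau\ge1\}$ contains $\{Z\ge1\}$, and $Z_\tau\le2e^{h_n+K_n}$. Since $A\cap\{\tau=k\}$ depends only on $X_1,\dots,X_k$,

$$1-\mathsf P_{\rm MD}\le\mathsf P_1(A)=\sum_{k=1}^n\mathsf E_0[Z_k;A\cap\{\tau=k\}]\le2e^{h_n+K_n}\mathsf P_0(A).$$

On $A\cap\{\tau=n\}$ we have $Z\ge1$. On $\{\tau=k\}$ with $k<n$, the event $Z<1$ requires $Z_k/Z>2e^{h_n}$. The latter event is independent of $X_1,\dots,X_k$, and has $\mathsf P_0$-probability at most $1/2$ by (10) and Markov's inequality. Consequently

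$$\mathsf P_{\rm FA}\ge\tfrac12\mathsf P_0(A)\ge\tfrac14(1-\mathsf P_{\rm MD})\,e^{-h_n-K_n}.\tag{13}$$

Under the hypotheses of the theorem, $h_n=\Theta(\lambda_n)\to\infty$. So (11) gives the upper bounds and consistency, after which (12) and (13) give the lower bounds. ∎

This contains Theorem 3.2 of [1]. The two-sided conclusion there assumes that $\epsilon_n\mathsf L_n=\omega(n^d)$ on $\mathcal X_\infty$ for some $d>0$, and that

$$\max_{\mathcal X_\infty}\log^2(1+U)=o\bigl(w_n+n\epsilon_n\mathsf P_{f_1}[\mathcal X_1]+n\epsilon_n\mathsf P_{f_1}[\mathcal X_\infty]\log n\bigr).\tag{14}$$

If $\mathcal X_\infty$ is empty, then $K_n=O(1)$. Otherwise, for large $n$, the maximum defining $K_n$ is attained on $\mathcal X_\infty$ and $K_n\ge d\log n$. Then (14) gives $K_n^2=o(\lambda_n\log n)=o(\lambda_nK_n)$. In either case $K_n=o(\lambda_n)$.

The same inequalities locate the detection limit.

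**Theorem 3.3:** Consistent tests exist if and only if $w_n+\lambda_n\to\infty$. Moreover, $\inf_{\delta_n}(\mathsf P_{\rm FA}+\mathsf P_{\rm MD})\to1$ if and only if $w_n+\lambda_n\to0$.

*Proof:* By (9), we may replace $w_n+\lambda_n$ by $h_n$. The first assertion follows from (11) and (12). Necessity in the second follows from (11). For sufficiency, $\mathsf E_1[(1/Z-1)^2]=\mathsf E_0[1/Z]-1$, so (10) and Cauchy–Schwarz show that every test satisfies

$$|1-\mathsf P_{\rm FA}-\mathsf P_{\rm MD}|=\bigl|\mathsf E_1[1/Z-1;\delta_n=0]\bigr|\le\sqrt{e^{h_n}-1}.\qquad∎$$

The statement differs from Theorem 3.3 of [1] in two respects. First, the criterion there is that $w_n\to\infty$ or $\lambda_n\to\infty$. This agrees with ours when both sequences have limits in $[0,\infty]$, and the sum also covers oscillating sequences.

Second, [1] asserts that the optimal total error tends to one whenever consistency fails. That assertion needs the correction made above. For $f_{0,n}=(1/2,1/2)$, $f_{1,n}=(0,1)$ and $\epsilon_n=n^{-1/2}$, we have $w_n+\lambda_n=1$. No test is consistent, yet by (11) the total error of the LRT stays bounded away from one.

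## IV. Adaptive Testing

The adaptive procedure of [1] is a version of Hoeffding's test. With $\hat p_n$ the empirical distribution and $D$ the Kullback–Leibler divergence, it is

$$\delta_n=\mathbb 1_{\{T\ge na_n\}},\qquad T=nD(\hat p_n\|f_{0,n}).\tag{15}$$

Its rates also follow from the argument for Theorem 3.1.

**Theorem 4.1:** Suppose that $\mathcal X=\mathcal X_0$ and $na_n/\log n\to\infty$. For the test (15):

1) If $na_n\sim w_n/8$, then $(\log\mathsf P_{\rm FA})/w_n\to-1/8$.
2) If $na_n=o(w_n)$, then $\limsup_{n\to\infty}(\log\mathsf P_{\rm MD})/w_n\le-1/2$.

*Proof:* In both cases $w_n\to\infty$ and $\lambda_n=0$, so (6) holds. The empirical distribution maximizes the likelihood, so $e^T\ge\prod_i g(X_i)/f_{0,n}(X_i)$ for every PMF $g$. Taking $g$ proportional to $(1+U)^sf_{0,n}$, with $0<s<1$, shows that

$$Z^s\le e^{na_n}M(s)\quad\text{on }\{\delta_n=0\}.\tag{16}$$

For 1), the usual sum over the possible empirical distributions $v$ [11, Ch. 11] gives

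$$\mathsf E_0[e^T]=\sum_v v^{\otimes n}(\hat p_n=v)\le(n+1)^{|\mathcal X|}.$$

By Markov's inequality, $\mathsf P_{\rm FA}\le e^{-w_n/8+o(w_n)}$. In the other direction, (6) and (16) with $s=1/2$ give $Z\le e^{o(w_n)}$ on $\{\delta_n=0\}$. Splitting $M(s)$ according to the value of $\delta_n$ therefore yields (7) with first term $e^{o(w_n)}M(1/2)$. This term is still eventually at most $M(s)/2$, so (8) holds, and we let $s,t\downarrow1/2$ as before.

For 2), apply (16) to the second factor of $Z=Z^sZ^{1-s}$:

$$\mathsf P_{\rm MD}=\mathsf E_0[Z;\delta_n=0]\le e^{na_n(1-s)/s}M(s)^{1/s}=e^{-(1-s)w_n/2+o(w_n)}.$$

Take logarithms, divide by $w_n$, let $n\to\infty$, and then let $s\downarrow0$. ∎

Part 2) is printed in [1] with $\mathsf P_{\rm FA}$ in place of $\mathsf P_{\rm MD}$. That version would contradict part 1), since lowering the threshold cannot reduce false alarms. The version above is the one used in the numerical section of [1].

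## V. Conclusions

The weak-signal exponent of [1] follows from the moment estimate (6) and the inequality (7), with no restriction on the size of rare likelihood ratios. A stopping argument gives the strong-signal rate under a weaker hypothesis than that of [1].

In the proof of Theorem 3.1, independence and finiteness of the alphabet serve only to establish (6). The exponent $1/8$ therefore holds for any sequence of mutually absolutely continuous hypotheses satisfying (6) with $w_n\to\infty$. An extension to growing alphabets or dependent observations would need only that estimate.
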